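\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\eps}{\varepsilon}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\sch}[1]{\left\|#1\right\|_{\circ}}
\DeclareMathOperator{\rank}{rank}

\title{\bf Optimally Stable Low-Rank Inverse Approximations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The truncated inverse of a positive definite matrix is a best rank-$p$ approximation of the inverse in spectral norm, and its sensitivity to noise grows like the reciprocal of an eigengap. It is only one of many best approximations. We ask how stable a best approximation can be made when the choice among them is free. For $n\times n$ matrices and $m=\min\{p,n-p\}$, we show that the optimal noise amplification, relative to that of the full inverse, lies between $\frac1\pi\log m$ and $\frac1\pi\log m+\frac73$. The upper bound holds for soft thresholding, with no gap assumption. The lower bound holds for every way of choosing a best approximation. For symmetric approximations within a factor $1+\eps$ of the best error, the optimum is $\frac1\pi\log\min\{m,\log(e/\eps)\}+O(1)$. Extra rank, by contrast, changes the optimum by only $O(1)$, even if the rank is raised to $n/\log^4p$. We also identify the spectral quantity that takes the place of the gap: the number of times the eigenvalues on the two sides of the cutoff alternate in scale.
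\end{abstract}

\section{Introduction}

Solvers and preconditioners often replace the inverse of a positive definite (PD) matrix $A\in\mathbb R^{n\times n}$ by a matrix of small rank. Write $A=\sum_i\lambda_iu_iu_i^\top$ with $\lambda_1\ge\dots\ge\lambda_n>0$, fix $1\le p<n$, and put
\[
\mu:=\lambda_{n-p},\qquad \delta:=\lambda_{n-p}-\lambda_{n-p+1}.
\]
The smallest spectral-norm error of a rank-$p$ approximation of $A^{-1}$ is $1/\mu$. It is attained by the truncation $A_p^{-1}=\sum_{i>n-p}\lambda_i^{-1}u_iu_i^\top$.

Suppose that only $\tilde A=A+E$ is available, with $E$ symmetric. Tran and Vishnoi \cite{TV} proved that
\begin{equation}\label{eq:TV}
\|(\tilde A^{-1})_p-A_p^{-1}\|\le\frac{4\|E\|}{\lambda_n^2}+\frac{5\|E\|}{\mu\delta}
\qquad\text{if } 4\|E\|\le\min\{\lambda_n,\delta\}.
\end{equation}
The first term is the price of inversion. The second cannot be removed: a small rotation in the plane of $u_{n-p}$ and $u_{n-p+1}$ moves the truncation by at least $\|E\|/(\mu\delta)$.

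In \cite{TV} the truncation is introduced as the minimizer of the spectral-norm error. That minimizer is not unique. Both its eigenvalues and its range can in general be changed without increasing the error \cite{FMSS}. So we ask: \emph{does the instability belong to best approximation, or only to truncation? How stable is the most stable choice?}

\smallskip\noindent{\bf Our contributions.}
We answer the second question up to an additive constant. Consider
\begin{equation}\label{eq:S}
S(A):=(A^{-1}-\mu^{-1}I)_+=\sum_{i>n-p}(\lambda_i^{-1}-\mu^{-1})\,u_iu_i^\top .
\end{equation}
This matrix has rank at most $p$ and error exactly $1/\mu$. With $m=\min\{p,n-p\}$, we prove that all PD matrices $A$ and $\tilde A$ satisfy
\[
\|S(\tilde A)-S(A)\|\le\Big(\frac1\pi\log m+\frac73\Big)\frac{\|E\|}{\lambda_n\tilde\lambda_n}.
\]
We also prove that no choice of best approximations brings the factor below $\frac1\pi\log m$ (Theorem~\ref{thm:main}). The choice may depend on the coordinate system, and its output need not be symmetric or commute with $A$.

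Three refinements follow. Theorem~\ref{thm:local} treats each spectrum separately, and replaces the term $5/(\mu\delta)$ of \eqref{eq:TV} by one that is at most doubly logarithmic in $\mu/\delta$. Theorem~\ref{thm:slack} gives the tradeoff between accuracy and stability. Theorem~\ref{thm:over} shows that oversampling gains almost nothing over a wide range of ranks. Section~\ref{sec:general} extends the main result to arbitrary square matrices. This determines, up to an additive constant, the best Lipschitz constant of a selection in the spectral-norm Eckart--Young problem.

\smallskip\noindent{\bf Related work.}
Gap-dependent spectral-norm bounds for truncation appear in \cite{TV,TVV}. Drineas and Ipsen \cite{DI} show that the approximation \emph{error} is stable without a gap. Our concern is the approximant itself. In Frobenius norm the best approximant is generically unique, and its condition number does depend on the gap \cite{BV}. Floater, Manni, Sande and Speleers \cite{FMSS} describe large families of best spectral-norm approximations, which include \eqref{eq:S}.

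Soft thresholding at a rank-determined level is a known operation; see \cite{LB}. The closest stability result we know is due to Balan and Zou \cite[Lemma 3.4, Example 3.6]{BZ}, who place its spectral-norm Lipschitz constant for $p=1$ between $2$ and $5$. Our argument gives $7/3$ in that case.

The logarithms come from operator theory. The absolute value is not operator Lipschitz \cite{Kato}, a fact tied to triangular truncation \cite{Davies,KP}, whose norm in dimension $d$ is $\frac1\pi\log d+O(1)$ \cite{ACN,Mathias}. Aleksandrov and Peller \cite{AP} prove an $O(\log n)$ bound for all Lipschitz functions, which already gives that order for $S$. They also find the doubly logarithmic operator modulus of continuity of $|x|$, the phenomenon behind the upper bound in Theorem~\ref{thm:slack}. The lower bounds in these works concern a fixed function or a fixed linear map, and so leave open whether some other choice of best approximations is uniformly stable. Our main work is to exclude this, with the sharp constant. We do so by averaging over a group, a classical device for nonlinear projections \cite{Lin}.

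\section{Theoretical results}

\noindent{\bf Setup.}
Matrices are real, $\|\cdot\|$ is the spectral norm, and logarithms are natural. A tilde marks quantities attached to $\tilde A=A+E$. Throughout, $m=\min\{p,n-p\}$.

An \emph{$\eps$-rule} is any map $\Phi$ from the $n\times n$ PD matrices to $\mathbb R^{n\times n}$ such that
\[
\rank\Phi(A)\le p,\qquad\|A^{-1}-\Phi(A)\|\le(1+\eps)/\mu\qquad\text{for all }A.
\]
A \emph{rule} is a $0$-rule, that is, a choice of best approximations. We call $\Phi$ \emph{symmetric} if its values are symmetric matrices. Its \emph{stability constant} $L(\Phi)\in[0,\infty]$ is the least $L$ for which
\[
\|\Phi(\tilde A)-\Phi(A)\|\le L\,\frac{\|E\|}{\lambda_n\tilde\lambda_n}\qquad\text{for all PD }A,\tilde A.
\]

\smallskip\noindent{\bf Goal and baselines.}
We want to minimize $L(\Phi)$. The identity $\tilde A^{-1}-A^{-1}=-\tilde A^{-1}EA^{-1}$ shows that the full inverse has constant $1$. Truncation is discontinuous, so its constant is infinite.

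\smallskip\noindent{\bf Main result.}

\begin{theorem}[\bf Optimal stability]\label{thm:main}
The rule $S$ satisfies $L(S)\le\frac1\pi\log m+\frac73$. Every rule $\Phi$ satisfies $L(\Phi)\ge\frac1\pi\log m$.
\end{theorem}

The difference $A_p^{-1}-S(A)$ is $1/\mu$ times a spectral projector. This term carries the gap dependence of truncation, and it does not reduce the spectral-norm error.

\smallskip\noindent{\bf What replaces the gap.}
Record the distances from $\mu$ to the eigenvalues on its two sides:
\[
\mathcal X=\{\mu-\lambda_i:\lambda_i<\mu\},\qquad\mathcal Y=\{\lambda_j-\mu:\lambda_j\ge\mu\}.
\]
A \emph{chain of length $N$} is a sequence $y_1,x_1,y_2,x_2,\dots,y_N,x_N$ with $x_i\in\mathcal X$ and $y_i\in\mathcal Y$, in which each term is more than twice the preceding one. The \emph{alternation number} $N(A)$ is the greatest length of a chain, with $N(A)=1$ if $\mathcal X$ is empty. Since $\delta\le x_1$ and $x_N<\mu$,
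\begin{equation}\label{eq:N}
N(A)\le\min\{m,\ 1+\log_4(\mu/\delta)\}.
\end{equation}
Let $\kappa_\Phi(A)=\limsup_{E\to0}\|\Phi(A+E)-\Phi(A)\|/\|E\|$ be the condition number of $\Phi$ at $A$.

\begin{theorem}[\bf Bounds for each spectrum]\label{thm:local}
Let $A$ be PD.
\begin{enumerate}
\item[(a)] We have $\displaystyle\kappa_S(A)\le\frac4{\lambda_n^2}+\frac{\log N(A)}{\pi\mu^2}$.
\item[(b)] If $0\le\eps\le\delta^2/(16\mu^2)$, then every symmetric $\eps$-rule satisfies
\[
\sup_{U\in O(n)}\kappa_\Phi(UAU^\top)\ge\frac{\log N(A)}{\pi\mu^2}-\frac1{2\mu^2}.
\]
\end{enumerate}
\end{theorem}

Thus, on every spectrum, $S$ is optimal among symmetric rules up to an additive $4.5/\lambda_n^2$. This is a fixed multiple of the condition number of inversion.

\smallskip\noindent{\bf Comparison to the truncation bound.}
The first term in (a) is the one in \eqref{eq:TV}. By \eqref{eq:N}, the second is always smaller than $5/(\mu\delta)$. For equally spaced eigenvalues in $[1,2]$ and $p=\lfloor n/2\rfloor$, truncation has condition number of order $n$. There $N(A)$ has order $\log n$, and $\kappa_S(A)$ has order $\log\log n$.

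Part (a) also gives a bound for finite perturbations. Integrate it along $A+tE$, using Weyl's inequality and the concavity of the least eigenvalue. If $\tilde A$ is PD and $\|E\|<\mu$, the result is
\[
\|S(\tilde A)-S(A)\|\le\frac{4\|E\|}{\lambda_n\tilde\lambda_n}+\frac{\|E\|\log N^*}{\pi\mu(\mu-\|E\|)},
\qquad N^*=\max_{0\le t\le1}N(A+tE)\le m.
\]

\smallskip\noindent{\bf Relaxing the accuracy.}
A small loss of accuracy makes the optimum independent of both rank and dimension.

\begin{theorem}[\bf Accuracy versus stability]\label{thm:slack}
For $0<\eps\le1$, the infimum $L_\eps$ of $L(\Phi)$ over symmetric $\eps$-rules satisfies
\[
-2\le L_\eps-\frac1\pi\log\min\{m,\log(e/\eps)\}\le7 .
\]
\end{theorem}

\smallskip\noindent{\bf Relaxing the rank.}
A common remedy for a small gap is to keep more than $p$ directions. It does not remove the logarithm.

\begin{theorem}[\bf Oversampling]\label{thm:over}
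Let $2\le p\le q$. Suppose that $\rank\Phi(A)\le q$ and $\|A^{-1}-\Phi(A)\|\le1/\lambda_{n-p}$ for all PD $A$. Then
\[
L(\Phi)\ge\Big(\frac\pi{\log p}+15\sqrt{\frac qn}\Big)^{-1}.
\]
In particular, $L(\Phi)\ge\frac1\pi\log p-2$ whenever $q\le n/\log^4p$.
\end{theorem}

\section{Proof of Theorem \ref{thm:main}}\label{sec:main}

The proof has three steps. The first expresses the perturbation of $S$ through a Schur multiplier. The second averages an arbitrary rule over the orthogonal group and turns its stability into an inequality for divided differences. Averaging destroys the rank constraint, so the third step extracts consequences of that constraint which survive averaging. The multiplier lemmas are proved in Section~\ref{sec:schur}.

\smallskip\noindent{\bf Step 1: The upper bound.}
Write $\sch M=\max_{Z\ne0}\|M\circ Z\|/\|Z\|$, where $\circ$ is the entrywise product. We use Schur's bound: if $M_{ij}=\langle v_i,v'_j\rangle$ in a Hilbert space, then $\sch M\le\max_i\|v_i\|\max_j\|v'_j\|$. Since $1/(x+y)=\int_0^\infty e^{-sx}e^{-sy}\,ds$, it gives
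\begin{equation}\label{eq:cauchy}
\sch{\Big(\frac{a_ib_j}{x_i+y_j}\Big)}\le\max_i\frac{|a_i|}{\sqrt{2x_i}}\,\max_j\frac{|b_j|}{\sqrt{2y_j}}\qquad(x_i,y_j>0).
\end{equation}
We also use the \emph{block bound}: a $2\times2$ block matrix has norm at most the larger norm of its diagonal blocks plus the larger norm of its off-diagonal blocks. The same bound then holds for $\sch\cdot$.

Let symmetric matrices $\tilde G$ and $G$ have eigenpairs $(a_k,\tilde u_k)$ and $(b_l,u_l)$. If $f(a_k)-f(b_l)=M_{kl}(a_k-b_l)$, then
\begin{equation}\label{eq:doi}
\tilde u_k^\top\big(f(\tilde G)-f(G)\big)u_l=M_{kl}\;\tilde u_k^\top(\tilde G-G)u_l ,
\end{equation}
because both sides equal $(f(a_k)-f(b_l))\tilde u_k^\top u_l$. This is the finite form of the double operator integral formula \cite{BS}. Put $\gamma(d)=1+\frac1\pi\log\frac{4d}3$.

\begin{lemma}\label{lem:plus}
Suppose that the real lists $(a_k)$ and $(b_l)$ each have at most $d$ positive terms, or each have fewer than $d$ negative terms, where $d\ge1$. Then $(a_k)_+-(b_l)_+=M_{kl}(a_k-b_l)$ for a matrix with $\sch M\le\gamma(2d)$.
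\end{lemma}

Let $B=A^{-1}$ and $\beta=1/\mu$, so that $\beta$ is the $(p+1)$st largest eigenvalue of $B$. Take $\tau=\max\{\beta,\tilde\beta\}$ if $m=p$, and $\tau=\min\{\beta,\tilde\beta\}$ otherwise. Moving both thresholds to $\tau$ changes only one of $S(A)$ and $S(\tilde A)$, and changes it by at most $|\tilde\beta-\beta|\le\|\tilde B-B\|$. The spectra of $B-\tau I$ and $\tilde B-\tau I$ satisfy Lemma~\ref{lem:plus} with $d=m$. By \eqref{eq:doi},
\[
\|S(\tilde A)-S(A)\|\le(1+\gamma(2m))\|\tilde B-B\|\le\Big(\frac1\pi\log m+\frac73\Big)\frac{\|E\|}{\lambda_n\tilde\lambda_n}.
\]

\smallskip\noindent{\bf Step 2: Averaging a rule.}
Define
\[
W_{ij}=\frac1{i-j+1/2},\qquad w_i=\sum_{j=1}^iW_{ij}=\sum_{k=0}^{i-1}\frac1{k+1/2},\qquad\omega_N=\frac1N\sum_{i=1}^Nw_i .
\]
Every finite section of $W$ has norm at most $\pi$, since $W$ is a Toeplitz matrix whose symbol has modulus $\pi$. We have $\omega_N=\sum_{k<N}\frac{1-k/N}{k+1/2}\ge w_N-1$ and $w_N\ge2+\log\frac{2N+1}3$. Hence
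\begin{equation}\label{eq:omega}
w_i\ge2,\qquad\omega_N\ge\log N+\tfrac12,\qquad w_N\le\tfrac32\omega_N .
\end{equation}
From now on $U$ is Haar distributed on $O(n)$.

\begin{lemma}[\bf Averaging]\label{lem:avg}
Let $A$ be diagonal and PD. Let $\Phi$ be any map with $\kappa_\Phi\le K<\infty$ on the orthogonal orbit of $A$. Then $F=\Ex\,U^\top\Phi(UAU^\top)U$ is diagonal and is scalar on each eigenspace of $A$. If the indices $a_1,\dots,a_N,b_1,\dots,b_N$ carry distinct eigenvalues, then
\[
\sum_{i,j=1}^NW_{ij}Q_{ij}\le\pi NK,\qquad\text{where}\quad Q_{ij}=\frac{F_{a_ia_i}-F_{b_jb_j}}{A_{b_jb_j}-A_{a_ia_i}} .
\]
\end{lemma}

\begin{proof}
The map $\Phi$ is continuous on the orbit, so $F$ is defined. For orthogonal $V$, invariance of Haar measure gives
\[
VFV^\top=\Ex\,U^\top\Phi(UVAV^\top U^\top)U .
\]
So $F$ commutes with every orthogonal matrix that commutes with $A$. This proves the first assertion.

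Now take $V=e^{s\Omega}$ with $\Omega$ skew-symmetric. The curve $s\mapsto UVAV^\top U^\top$ stays in the orbit and has speed $\|[\Omega,A]\|$. Its image under $\Phi$ is therefore Lipschitz with constant $K\|[\Omega,A]\|$. Letting $s\to0$ gives $\|[\Omega,F]\|\le K\|[\Omega,A]\|$.

Set $\Omega_{a_ib_j}=-\Omega_{b_ja_i}=W_{ij}/(A_{b_jb_j}-A_{a_ia_i})$, with all other entries zero. Then $[\Omega,A]$ has off-diagonal blocks $W$ and $W^\top$, so its norm is at most $\pi$. The matrix $[\Omega,F]$ contains the block $-W\circ Q$. Test that block against the all-ones vectors.
\end{proof}

\smallskip\noindent{\bf Step 3: The lower bound.}
Assume $L=L(\Phi)<\infty$, and let $t>0$ be small. On matrices within distance $t$ of $I$, both the Lipschitz constant and the condition number of $\Phi$ are at most $K=L/(1-t)^2$. Constants in $O(t)$ may depend on $n$ and $L$, but not on $U$.

Let $H$ be diagonal, with $\|H\|\le t$ and at most $p$ positive entries. Put $X=U^\top\Phi(U(I-H)U^\top)U$. The matrix $I-H$ has $\mu\ge1$, so $\|(I-H)^{-1}-X\|\le1$. Also $(I-H)^{-1}\succeq I+H$. Thus
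\begin{equation}\label{eq:dom}
v^\top Xv\ge v^\top Hv\qquad\text{for all }v .
\end{equation}

Set $x_i=t^{2m+1-2i}$ for $1\le i\le m$. Set $y_1=0$ and $y_j=t^{2m+2-2j}$ for $2\le j\le m$. Choose the diagonal entries $h_k$ of $H$ as follows. On a set $P$ of $p$ indices they take the values $x_1,\dots,x_m$, and on the other $n-p$ indices they take the values $-y_1,\dots,-y_m$. Each value occurs at least once. Let $o$ be an index with $h_o=0$.

Since $\rank X\le p$, the kernel of $X$ contains a nonzero vector supported on $P\cup\{o\}$. By \eqref{eq:dom}, that vector is a multiple of $e_o$. The same argument applies to $X^\top$, so $Xe_o=X^\top e_o=0$. (This is a form of Karlovitz's condition for optimal subspaces; see \cite[Theorem 3]{FMSS}.)

Exchange the entries $h_k$ and $h_o$, keeping $U$ fixed. This changes $H$ by $|h_k|$ in norm, and by the same argument the new $X$ has zero $k$th row and column. Consequently the original $X$ satisfies
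\begin{equation}\label{eq:entry}
|X_{kl}|\le K\min\{|h_k|,|h_l|\}.
\end{equation}

Fix $j$ with $h_j<0$. Restrict the matrix $(X_{kl}/\sqrt{|h_kh_l|})$ to $P\cup\{j\}$, and write it as
\[
\begin{pmatrix}C&b\\ c^\top&X_{jj}/|h_j|\end{pmatrix}.
\]
It has size $p+1$, so it is singular. By \eqref{eq:dom}, $v^\top Cv\ge\|v\|^2$, and hence $\|C^{-1}\|\le1$. By \eqref{eq:entry}, $\|b\|,\|c\|\le K\sqrt{pt}$. Therefore
\[
|X_{jj}|=|h_j|\,|c^\top C^{-1}b|\le pK^2t\,|h_j| .
\]
For $k\in P$, \eqref{eq:dom} and \eqref{eq:entry} give $h_k\le X_{kk}\le Kh_k$.

These diagonal bounds pass to $F=\Ex X$. Apply Lemma~\ref{lem:avg} to $A=I-H$, with $h_{a_i}=x_i$ and $h_{b_j}=-y_j$. The scales are separated by factors of $t$, so
\[
Q_{ij}=\frac{F_{a_ia_i}}{x_i}\,\mathbf 1[i\ge j]+O(t),\qquad\text{with}\quad\frac{F_{a_ia_i}}{x_i}\ge1 .
\]
Hence $\pi mK\ge m\omega_m-O(t)$. Letting $t\to0$ and using \eqref{eq:omega} gives $L\ge\frac1\pi\log m$. \qed

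\section{Extension of Theorem \ref{thm:main} to arbitrary square matrices}\label{sec:general}

Let $B=\sum_is_iv_iz_i^\top$ be a singular value decomposition with $s_1\ge\dots\ge s_n$. Then
\[
T(B)=\sum_i(s_i-s_{p+1})_+\,v_iz_i^\top
\]
is a best spectral-norm approximation of $B$ of rank at most $p$.

\begin{theorem}\label{thm:general}
For all $B,\tilde B\in\mathbb R^{n\times n}$,
\[
\|T(\tilde B)-T(B)\|\le\Big(\frac1\pi\log m+8\Big)\|\tilde B-B\|.
\]
Every map that assigns to each $B$ a best spectral-norm approximation of rank at most $p$ has Lipschitz constant at least $\frac1\pi\log m$.
\end{theorem}

Taking $B=A^{-1}$ covers all invertible $A$. In particular it covers the indefinite symmetric matrices of \cite[Section 4]{TV}, without the three gap conditions used there for truncation.

\begin{proof}
Composing such a map with inversion gives a rule, so the lower bound follows from Theorem~\ref{thm:main}.

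For the upper bound, pass to a common threshold $\tau$ as in Step 1, at a cost of $\|\tilde B-B\|$. If $\tau=0$, thresholding is the identity and we are done. Otherwise apply $f(s)=\operatorname{sgn}(s)(|s|-\tau)_+$ to the symmetric dilations $\left(\begin{smallmatrix}0&B\\B^\top&0\end{smallmatrix}\right)$ of the two matrices. This produces the dilations of the thresholded matrices.

Split the multiplier in \eqref{eq:doi} according to the signs in the eigenvalues $\pm\tilde s_k$ and $\pm s_l$. By Lemma~\ref{lem:plus}, each diagonal block has multiplier norm at most $\gamma(2m)$. An off-diagonal block has entries $(f(s)+f(s'))/(s+s')$ with $s,s'\ge0$. These equal
\[
0\quad(s,s'\le\tau),\qquad1-\frac{2\tau}{s+s'}\quad(s,s'>\tau),\qquad
1-\frac{\tau+s'}{(s-\tau/2)+(s'+\tau/2)}\quad(s>\tau\ge s'),
\]
and the remaining case is symmetric. By \eqref{eq:cauchy}, the three pieces have multiplier norms at most $0$, $2$ and $3$. The block bound gives $5$ for each off-diagonal block. The total is $1+\gamma(2m)+5\le\frac1\pi\log m+8$.
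\end{proof}

\section{Refinements of Theorem \ref{thm:main}}

The upper bounds in this section rest on a finer multiplier estimate.

\begin{lemma}\label{lem:alt}
Let $\mathcal X\subset(0,\infty)$ and $\mathcal Y\subset[0,\infty)$ be finite, with $\mathcal X\ne\emptyset$ and $0\in\mathcal Y$. Let $N$ be the greatest length of a chain. Then, for any lists $x_i\in\mathcal X$ and $y_j\in\mathcal Y$,
\[
\sch{\Big(\frac{x_i}{x_i+y_j}\Big)}\le\frac1\pi\log N+\frac53 .
\]
\end{lemma}

\subsection{Proof of Theorem \ref{thm:local}}

By scaling, assume $\mu=1$. Put $G=A^{-1}-I$, $\tilde G=\tilde A^{-1}-I$ and $N=N(A)$.

\smallskip\noindent{\bf Part (a).}
We have $S(A)=G_+$. As $E\to0$,
\[
\|S(\tilde A)-\tilde G_+\|\le|1/\tilde\mu-1|\le(1+o(1))\|E\|.
\]
Write $\tilde G_+-G_+$ in the two eigenbases, and split the indices into $J=\{k:\lambda_k<1\}$ and $J^c$.

For small $E$, the $(J,J)$ block is a block of $\tilde A^{-1}-A^{-1}$, so its norm is at most $(1+o(1))\|E\|/\lambda_n^2$. The matrix $G_+$ does not contribute to the $(J^c,J^c)$ block. The norm of that block is thus at most $\max_{k\notin J}(1/\tilde\lambda_k-1)_+\le(1+o(1))\|E\|$.

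For the other two blocks, apply \eqref{eq:doi} to $\tilde A$ and $A$ with $f(s)=(1/s-1)_+$. Up to sign and transposition, both multipliers converge to the one with entries
\[
\frac{x}{(1-x)(x+y)}=\frac x{x+y}+\frac x{(1-x)(1+y)}-\frac{xy}{(1+y)(x+y)},\qquad x\in\mathcal X,\ y\in\mathcal Y .
\]
Lemma~\ref{lem:alt} bounds the first term. The second has rank one and multiplier norm at most $1/\lambda_n-1$. The third vanishes at $y=0$ and has multiplier norm at most $1/4$, by \eqref{eq:cauchy} and $x<1$. Since $\lambda_n\le1$, the block bound yields
\[
\kappa_S(A)\le1+\frac1{\lambda_n^2}+\Big(\frac1\pi\log N+\frac53+\frac1{\lambda_n}-1+\frac14\Big)\le\frac4{\lambda_n^2}+\frac1\pi\log N .
\]

\smallskip\noindent{\bf Part (b).}
We may assume that $A$ is diagonal, that $N\ge2$, and that the supremum $K$ in the statement is finite. Take a chain of length $N$. We may take $y_1=0$, attached to the eigenvector $u_{n-p}$. Let $X=U^\top\Phi(UAU^\top)U$. Let $f_i$ and $g_j$ be the values of $\Ex X$ at the eigenvalues $1-x_i$ and $1+y_j$ of $A$. We claim that
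\begin{equation}\label{eq:fg}
f_i\ge x_i,\qquad g_j\ge0,\qquad g_1\le x_1/4 .
\end{equation}

Suppose first that $\delta>0$. The error bound says that $G-\eps I\preceq X\preceq G+(2+\eps)I$. On $\mathcal P=\operatorname{span}\{u_i:i>n-p\}$, the eigenvalues of $G-\eps I$ are
\[
\frac x{1-x}-\eps\ge x+x^2-\eps\ge x\qquad(x\in\mathcal X).
\]
This gives $f_i\ge x_i$. It also shows that the symmetric matrix $X$ has $p$ positive eigenvalues. As $\rank X\le p$, we get $X\succeq0$, and so $g_j\ge0$.

Choose a unit vector $v+cu_{n-p}\in\ker X$ with $v\in\mathcal P$. Since $Gu_{n-p}=0$, we have $\delta\|v\|^2\le v^\top Gv\le\eps$. Thus $\|v\|^2\le\eps/\delta\le1/16$, and
\[
\tfrac{15}{16}\,u_{n-p}^\top Xu_{n-p}\le c^2u_{n-p}^\top Xu_{n-p}=v^\top Xv\le\eps+(2+\eps)\frac\eps\delta\le\frac{49}{16}\cdot\frac\eps\delta .
\]
Hence $g_1\le4\eps/\delta\le\delta/4\le x_1/4$.

If $\delta=0$, then $\eps=0$. Lower the last $p$ eigenvalues of $A$ by $\eta>0$ and apply the same argument, which now gives $u_{n-p}^\top Xu_{n-p}=0$. Since $K<\infty$, the map $\Phi$ is continuous at every point of the orbit of $A$. Letting $\eta\to0$ for each $U$ proves \eqref{eq:fg} in this case too.

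We now apply Lemma~\ref{lem:avg} with $Q_{ij}=(f_i-g_j)/(x_i+y_j)$. It gives
\begin{equation}\label{eq:cert}
\pi NK\ge\sum_i\alpha_i\frac{f_i}{x_i}+\sum_{j\ge2}\alpha'_j\frac{g_j}{y_j}-g_1\sum_i\frac{W_{i1}}{x_i},
\end{equation}
where
\[
\alpha_i=\sum_jW_{ij}\frac{x_i}{x_i+y_j},\qquad\alpha'_j=-\sum_iW_{ij}\frac{y_j}{x_i+y_j}.
\]
Put $s=|i-j+\frac12|$. The terms $x_i$ and $y_j$ are $2s$ places apart in the chain, so
\[
\Big|\frac{x_i}{x_i+y_j}-\mathbf 1[i\ge j]\Big|\le\frac1{1+4^s}.
\]
Moreover
\[
2\sum_{s=1/2,\,3/2,\dots}\frac1{s(1+4^s)}\le2\Big(\frac23+\frac23\cdot\frac16\Big)=\frac{14}9 .
\]
It follows that $\alpha_i\ge w_i-\frac{14}9>0$, and that $\alpha'_j\ge w_{j-1}-\frac{14}9>0$ for $j\ge2$. Because these coefficients are positive, the one-sided bounds \eqref{eq:fg} suffice. Finally, $x_i\ge4^{i-1}x_1$ gives $\sum_iW_{i1}/x_i\le20/(9x_1)$. So \eqref{eq:cert} and \eqref{eq:omega} yield
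\[
\pi K\ge\omega_N-\frac{14}9-\frac5{9N}\ge\log N-\frac43\ge\log N-\frac\pi2 .
\]
This proves (b). \qed

\subsection{Proof of Theorem \ref{thm:slack}}

Put $\ell=\log(e/\eps)$.

\smallskip\noindent{\bf Lower bound.}
The bound is trivial if $\ell<8$. Otherwise let $N=\min\{m,\lfloor\ell/8\rfloor\}$, so that $N\ge\min\{m,\ell\}/16$. Consider the chain $x_i=5^{i-2N}$, $y_1=0$, and $y_j=x_j/\sqrt5$ for $j\ge2$. Let $A$ have $p$ eigenvalues taking the values $1-x_i$ and $n-p$ eigenvalues taking the values $1+y_j$, with every value present.

Then $\mu=1$, $\lambda_n=1-5^{-N}$ and $\delta=5^{1-2N}$. Also $\eps\le e^{-7N}\le5^{-4N}\le\delta^2/16$. Since $\kappa_\Phi\le L(\Phi)/\lambda_n^2$ on the orbit of $A$, Theorem~\ref{thm:local}(b) gives
\[
L(\Phi)\ge(1-5^{-N})^2\Big(\frac1\pi\log N-\frac12\Big)\ge\frac1\pi\log N-1\ge\frac1\pi\log\min\{m,\ell\}-2 .
\]

\smallskip\noindent{\bf Upper bound.}
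By Theorem~\ref{thm:main}, it is enough to find a symmetric $\eps$-rule with constant at most $\frac1\pi\log\ell+7$. With $B=A^{-1}$ and $\beta=1/\mu$, set
\[
S_\eps(A)=\varphi_\beta(B),\qquad\varphi_\beta(b)=\frac{(b-\beta)_+^2}{(b-\beta)_++\eps\beta}.
\]
This is an $\eps$-rule, because $\varphi_\beta$ vanishes for $b\le\beta$ and $0\le(b-\beta)_+-\varphi_\beta(b)\le\eps\beta$.

For $b>\beta$, let $z=(b-\beta)/(b-\beta+\eps\beta)$. Then $|\partial_\beta\varphi_\beta(b)|=2z-z^2+\eps z^2\le2$. Replacing $\tilde\beta$ by $\beta$ therefore costs at most $2\|\tilde B-B\|$. After this replacement, scale so that $\beta=1$.

Split the multiplier of $\varphi_1$ in \eqref{eq:doi} into blocks. Write eigenvalues above $1$ as $1+x$, and the others as $1-y$ with $0\le y<1$. One diagonal block is zero. The other has entries $1-\eps^2/((x+\eps)(x'+\eps))$, and multiplier norm at most $2$. The off-diagonal blocks have entries
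\[
\frac x{x+\eps}\cdot\frac x{x+y}=\Ex\Big[\mathbf 1[x>\eps R]\,\frac x{x+y}\Big],\qquad\text{where }\Pr[R\le r]=\frac r{1+r}.
\]
A chain with all $x>\eps R$ and all $y<1$ has length at most $2+\log^+\frac1{\eps R}$. The mean of this bound is at most $2+\log(1/\eps)+\log2\le3\ell$. By Lemma~\ref{lem:alt} and Jensen's inequality, each off-diagonal block has multiplier norm at most $\frac1\pi\log(3\ell)+\frac53$. Altogether,
\[
L(S_\eps)\le2+2+\frac53+\frac1\pi\log(3\ell)\le\frac1\pi\log\ell+7 .
\]
This completes the proof. \qed

\subsection{Proof of Theorem \ref{thm:over}}

With extra rank, $X$ need not vanish on the eigenvector at the cutoff, and the proof of \eqref{eq:entry} fails. We instead introduce the scales one at a time and study the increments of $X$.

Let $L=L(\Phi)<\infty$. Comparing $\operatorname{diag}(1,\dots,1,s)$ with $\operatorname{diag}(1,\dots,1,2s)$ as $s\to0$ shows that $L\ge1$. We may therefore assume $15\sqrt{q/n}<1$. Put $\theta=2\sqrt{q/n}<1/3$, and take $t$ and $K$ as in Step 3 of Section~\ref{sec:main}.

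\smallskip\noindent{\bf Step 1: One slope for each scale.}
Choose mutually orthogonal coordinate subspaces $V_1,\dots,V_{2p}$, with projectors $P_k$. Their dimension is $1$ for odd $k$, and $r=\lceil n/(4p)\rceil$ for even $k$. Define
\[
h_k=(-1)^{k+1}t^k,\qquad H_k=\sum_{l\le k}h_lP_l,\qquad Z_k=\ker H_k,\qquad X_k=U^\top\Phi(U(I-H_k)U^\top)U,
\]
with $H_0=0$. Then $\dim Z_k\ge n-p(r+1)\ge n/2$. Each pair $(X_k,H_k)$ satisfies \eqref{eq:dom}, whose proof did not use the rank. Also
\begin{equation}\label{eq:inc}
\|X_l-X_{k-1}\|\le Kt^k\qquad(l\ge k).
\end{equation}

The matrix $\Delta_k=(X_k-X_{k-1})/h_k$ has norm at most $K$ and rank at most $2q$. Let $\xi_k$ and $\zeta_k$ be the averages of the diagonal entries of $\Ex\Delta_k$ over $V_k$ and over $Z_k$. The rank bound gives $|\zeta_k|\le2qK/(n/2)=K\theta^2$.

By Lemma~\ref{lem:avg}, $\Ex X_{k-1}$ is scalar on $Z_{k-1}$ and $\Ex\Delta_k$ is scalar on $Z_k$. Let $f_k$ be the value of $\Ex X_{2p}$ on $V_k$. Since $X_{2p}=X_{k-1}+h_k\Delta_k+O(t^{k+1})$, we obtain
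\begin{equation}\label{eq:slope}
\frac{f_k-f_l}{h_k-h_l}=\sigma_k+O(t)\quad\text{for }k<l,\qquad\text{where }\sigma_k:=\xi_k-\zeta_k .
\end{equation}
We show that $\sigma_k$ is nearly $1$ or larger for odd $k$, and small on average for even $k$.

\smallskip\noindent{\bf Step 2: Estimating the slopes.}
Let $\Pi_k$ be the orthogonal projector onto $Z_{k-1}\cap\ker X_{k-1}\cap\ker X_{k-1}^\top$. This space has codimension at most $2q$ in $Z_{k-1}$. Its law is invariant under orthogonal maps $V$ of $Z_{k-1}$, because replacing $U$ by $UV$ replaces $X_{k-1}$ by $V^\top X_{k-1}V$. For a coordinate vector $u\in V_k$, write $u'=\Pi_ku$. Then
\begin{equation}\label{eq:proj}
\Ex\|u-u'\|^2\le\frac{2q}{n/2}=\theta^2,\qquad\Ex\,\big|u^\top\Delta_ku-u'^\top\Delta_ku'\big|\le2K\theta .
\end{equation}

Let $k$ be odd. Both $X_{k-1}$ and $H_{k-1}$ vanish on $u'$, so \eqref{eq:dom} gives
\[
u'^\top\Delta_ku'=t^{-k}u'^\top X_ku'\ge(u^\top u')^2\ge1-2\|u-u'\|^2 .
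\]
Using \eqref{eq:proj}, $K\ge1$ and $\theta<1/3$, we get
\begin{equation}\label{eq:odd}
\sigma_k\ge1-2\theta^2-2K\theta-K\theta^2\ge1-3K\theta\qquad(k\text{ odd}).
\end{equation}

We treat the even scales together. Form the $pr\times pr$ matrix
\[
Y_{uv}=t^{-(k+l)/2}\,u'^\top X_{2p}v',
\]
indexed by coordinate vectors $u\in V_k$ and $v\in V_l$ with $k,l$ even. It has rank at most $q$. By \eqref{eq:inc}, both $X_{2p}\Pi_k$ and $\Pi_kX_{2p}$ have norm at most $Kt^k$. So the diagonal blocks of $Y$ have norm at most $K$, and its other blocks are $O(t)$. The nuclear norm dominates the sum of the absolute diagonal entries, whence $\sum_u|Y_{uu}|\le qK+O(t)$.

Now $Y_{uu}=-u'^\top\Delta_ku'+O(t)$ and $q/(pr)\le\theta^2$. With \eqref{eq:proj}, this gives
\begin{equation}\label{eq:even}
\frac1p\sum_{k\text{ even}}|\sigma_k|\le K\theta^2+2K\theta+K\theta^2+O(t)\le3K\theta+O(t).
\end{equation}

\smallskip\noindent{\bf Step 3: Completing the proof.}
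Apply Lemma~\ref{lem:avg} to $I-H_{2p}$. For $1\le i,j\le p$, take the index $a_i$ in $V_{2p+1-2i}$ and the index $b_j$ in $V_{2p+2-2j}$. By \eqref{eq:slope}, up to $O(t)$, the entry $Q_{ij}$ equals $\sigma_{2p+1-2i}$ for $i\ge j$ and $\sigma_{2p+2-2j}$ for $i<j$. Since $\sum_{i<j}|W_{ij}|\le w_p$ for each $j$, \eqref{eq:odd} and \eqref{eq:even} imply
\[
\pi K\ge(1-3K\theta)\,\omega_p-3K\theta\,w_p-O(t).
\]
Let $t\to0$ and use \eqref{eq:omega}. We obtain $\pi L\ge\omega_p(1-\frac{15}2L\theta)$, and hence
\[
\frac1L\le\frac\pi{\log p}+15\sqrt{\frac qn}.
\]
If $q\le n/\log^4p$, the inequality $1/(1+x)\ge1-x$ gives $L\ge\frac1\pi\log p-15/\pi^2$. \qed

\section{Schur multiplier estimates}\label{sec:schur}

A \emph{staircase} is a $0$--$1$ matrix whose row supports are nested. We prove both lemmas by writing the multiplier as the mean of a random staircase. The norm of a staircase is known \cite{ACN,Bennett,Mathias}; we include the standard square-root factorization to fix the constant.

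\begin{lemma}\label{lem:stair}
A staircase $M$ with at most $d\ge1$ distinct nonzero rows has $\sch M\le\gamma(d)$.
\end{lemma}

\begin{proof}
Write $M_{ij}=\mathbf 1[r_i\ge s_j]$ with integers $0\le r_i\le d$ and $1\le s_j\le d+1$. Let $c_k=4^{-k}\binom{2k}k$ for $k\ge0$, and $c_k=0$ for $k<0$. These are the coefficients of $(1-z)^{-1/2}$, so $M_{ij}=\sum_{k=1}^dc_{r_i-k}c_{k-s_j}$. The sequence $(k+\frac14)c_k^2$ is increasing, and its limit is $1/\pi$ by Wallis' formula. Schur's bound and the convexity of $1/s$ give
\[
\sch M\le\sum_{k=0}^{d-1}c_k^2\le1+\frac1\pi\sum_{k=1}^{d-1}\frac1{k+1/4}\le1+\frac1\pi\int_{3/4}^{d-1/4}\frac{ds}s\le\gamma(d).\qedhere
\]
\end{proof}

\subsection{Proof of Lemma \ref{lem:plus}}

Let $\Pr[R\le r]=r/(1+r)$ for $r\ge0$. Put $\psi(a)=a$ for $a\ge0$ and $\psi(a)=Ra$ for $a<0$. For $a\ne b$,
\[
\frac{a_+-b_+}{a-b}=\Pr[\psi(a)+\psi(b)>0]=\Pr[\psi(a)+\psi(b)\ge0].
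\]
Indeed, if $a>0>b$, all three equal $a/(a+|b|)$. The case $b>0>a$ is symmetric, and otherwise all three equal $0$ or all equal $1$.

If each list has at most $d$ positive terms, use the staircase $\mathbf 1[\psi(a_k)+\psi(b_l)>0]$. At most $d$ rows have $a_k>0$. The supports of the other rows are nested subsets of $\{l:b_l>0\}$. So there are at most $2d$ distinct nonzero rows.

If each list has fewer than $d$ negative terms, use $\mathbf 1[\psi(a_k)+\psi(b_l)\ge0]$. Fewer than $d$ rows have $a_k<0$. The supports of the other rows contain $\{l:b_l\ge0\}$, so at most $d$ of them are distinct.

In both cases, let $M$ be the mean of the staircase and apply Lemma~\ref{lem:stair}. \qed

\subsection{Proof of Lemma \ref{lem:alt}}

The staircase just used can have many steps inside a single scale. A Poisson process merges those steps. Let $\Pr[R>r]=(1+r)^{-2}$, and let $\Xi$ be an independent Poisson process on $(0,\infty)$ with intensity $ds/s$. Consider the staircase
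\[
M_{xy}=\mathbf 1\big[\Xi\cap(Ry,x]\ne\emptyset\big],\qquad x\in\mathcal X,\ y\in\mathcal Y .
\]
For $y>0$,
\[
\Ex M_{xy}=\Ex\Big(1-\frac{Ry}x\Big)_+=\frac yx\int_0^{x/y}\big(1-(1+r)^{-2}\big)\,dr=\frac x{x+y}.
\]
For $y=0$, we have $M_{xy}=1$ almost surely, so the same formula holds.

Let $D$ be the number of distinct rows. Choose representatives $z_1<\dots<z_D$ in $\mathcal X$, and let $t_k$ be the largest point of $\Xi$ in $(0,z_k]$. Row $z_k$ has support $\{y:Ry<t_k\}$. Hence $t_1<\dots<t_D$, and each $[t_k,t_{k+1})$ contains both $z_k$ and a point of $R\mathcal Y$. It follows that an interval which misses $\mathcal X$, or misses $R\mathcal Y$, contains at most one $t_k$.

Build a chain greedily. Start with $y_1=0$. Let $x_k$ be the least element of $\mathcal X$ above $2y_k$, and let $y_{k+1}$ be the least element of $\mathcal Y$ above $2x_k$, with value $\infty$ if there is none. Let $N'\le N$ be the number of finite $x_k$. The intervals
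\[
(2y_k,x_k)\quad(k\le N'+1)\qquad\text{and}\qquad(2Rx_k,Ry_{k+1})\quad(k\le N')
\]
miss $\mathcal X$ and $R\mathcal Y$, respectively. Together they contain at most $2N+1$ of the points $t_k$.

Apart from endpoints, which $\Xi$ avoids almost surely, the rest of $(0,\infty)$ is covered by the intervals $[x_k,2Rx_k]$ and $[Ry_{k+1},2y_{k+1}]$ with $k\le N'$. Here we discard those that are empty or have infinite endpoints. The expected number of points of $\Xi$ in them is at most
\[
N\Big(\Ex\log^+(2R)+\Ex\log^+\frac2R\Big)=N\Big(\int_{1/2}^\infty\frac{dr}{r(1+r)^2}+\int_0^2\frac{2+r}{(1+r)^2}\,dr\Big)=2N\log3 .
\]
Thus $\Ex D\le2N+1+2N\log3\le6N$. Repeating or deleting rows and columns does not increase $D$. By Lemma~\ref{lem:stair} and Jensen's inequality, the multiplier norm is at most
\[
\gamma(6N)=1+\frac1\pi\log(8N)\le\frac1\pi\log N+\frac53 .
\]
This proves the lemma. \qed

\section{Conclusion, limitations, and future work}

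A best low-rank approximation of the inverse can be chosen stably without an eigengap. The unavoidable amplification of noise is $\frac1\pi\log\min\{p,n-p\}+O(1)$, and soft thresholding attains it. The logarithm arises from eigenvalues that approach the cutoff from both sides at many alternating scales. A small loss of accuracy caps it, while extra rank in the range of Theorem~\ref{thm:over} does not.

The results have limits. They concern approximation in spectral norm: $S(A)$ is not optimal in Frobenius norm, and its range still depends on the gap. The lower bounds in Theorems~\ref{thm:local} and~\ref{thm:slack} assume symmetric output, whereas those in Theorems~\ref{thm:main}, \ref{thm:over} and~\ref{thm:general} do not. All lower bounds are for worst-case perturbations. Finally, Theorem~\ref{thm:over} gives only a constant when $q$ is proportional to $n$. We do not know whether rank $n/2$ allows the error $1/\lambda_{n-p}$ to be attained with a bounded stability constant for all $p\le n/4$.

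\end{document}
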